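\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs,cite,url}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Order-Optimal Accuracy of Deterministic Byzantine-Resilient Nonconvex Optimization with Lipschitz Objectives or Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Function approximation lets a network minimize a sum of nonconvex objectives globally, as long as every agent follows the protocol. We determine how much accuracy survives when up to $F$ of $N>3F$ agents are Byzantine. Following Su and Vaidya, we ask for a common point that is globally $\epsilon$-optimal for some convex combination of the honest objectives. All but $K$ honest agents must have weight at least $1/(2N)$, where $F\le K\le N$. For objectives of H\"older smoothness $0<s\le2$ on a cube of fixed dimension $d$, the least $\epsilon$ that a deterministic algorithm on a synchronous complete network can guarantee is
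\[
\Theta\big((F/N)(F/K)^{s/d}\big).
\]
This covers Lipschitz objectives and objectives with bounded Lipschitz gradients. In one variable, with $K$ proportional to $N$, their errors are quadratic and cubic in the fraction of faults. The optimal rule solves an assignment problem that keeps a substitute ready for every agent. We also prove that agreeing on a uniformly accurate proxy of an honest combination incurs a polynomially larger error when $K$ is proportional to $N$. For univariate objectives whose $v$-th derivative has bounded variation, the optimal order is $(F/N)(F/K)^v$. For bounded analytic objectives, it is $F/N$ times a factor exponentially small in $(K/F)^{1/d}$. H\"older classes with $s>2$ are left open.
\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed optimization, each agent knows one objective, and the network must settle on a decision that is good for all of them together. Without convexity, gradient methods generally certify only stationarity. He, He, Chen, and Guan \cite{cpca,prcpoa} showed that global optimality is within reach for univariate problems. Their agents replace the objectives by Chebyshev proxies, average the coefficients, and minimize the resulting polynomial. The algorithm PR-CPOA of \cite{prcpoa} also addresses curious neighbors and time-varying directed links.

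\subsection{Motivations}
The adversaries of \cite{prcpoa} obey the protocol. That paper contrasts them with Byzantine agents, which may send anything, and does not treat the latter. It is natural to ask whether global optimization remains possible in their presence, and at what accuracy.

The target must first be adjusted, because nobody can tell a faulty agent from an honest one with an unusual objective. Su and Vaidya \cite{su2015,su2021} proposed to minimize \emph{some} convex combination of the honest objectives that gives substantial weight to most honest agents. Faulty agents may then influence which compromise is reached, but the decision is still a compromise among honest interests. For differentiable convex functions of one variable, they achieved this exactly while disregarding only $F$ honest agents.

For bounded nonconvex objectives, averaging all reports gives an error of order $F/N$. Proxies suggest that more is possible, since they turn functions into vectors, and Byzantine vector agreement can select a point in the convex hull of the honest vectors. However, this requires $N$ to exceed $F$ times the dimension \cite{mendes2015}. Faults therefore limit the usable degree of approximation. Two questions follow. What is the true relation between faults, smoothness, and global accuracy? And is agreement on a global proxy the right way to attain it?

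\subsection{Contributions}
We answer both questions for the two most common regularity assumptions in nonconvex optimization. Throughout, $N>3F$, the dimension $d$ is fixed, and guarantees must hold in every execution. The parameter $K\in[F,N]$ is the number of honest agents that may be underweighted.

\begin{itemize}
\item For H\"older smoothness $0<s\le2$, the optimal error is of order $(F/N)(F/K)^{s/d}$, with no logarithmic gap (Theorem~\ref{thm:holder}). It is attained by a new \emph{exchange rule}, whose output is nearly optimal for the plain average over a large set of honest agents. For Lipschitz objectives, we obtain corresponding bounds on every compact metric space (Theorem~\ref{thm:metric}).
\item On the same H\"older classes, no algorithm can agree on a proxy that is uniformly close to an honest combination at the rate $(F/N)^{1+s/d}$ (Theorem~\ref{thm:separation}). For univariate Lipschitz objectives, the proxy error is $\Omega((F/N)^{5/3})$, whereas the optimization error for $K=N$ is $\Theta((F/N)^2)$.
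\item For the classes under which \cite{prcpoa} bounds the degree of its proxies, reweighted Chebyshev proxies do suffice. They attain the optimal order when a derivative has bounded variation, and the optimal exponential order for analytic objectives (Theorem~\ref{thm:smooth} and Corollary~\ref{cor:smooth}).
\end{itemize}

By known emulation theorems, the same accuracy is attainable on sufficiently connected time-varying digraphs. On complete networks with private links, it is attainable while revealing only the output (Corollary~\ref{cor:network}).

\subsection{Organization}
Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:design} gives the algorithm. Section~\ref{sec:analysis} states the results. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists what remains open. Proofs are collected in the Appendix.

\section{Problem Description and Preliminaries}\label{sec:problem}
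\subsection{Problem Description}
The agents form the set $\mathcal V=\{1,\dots,N\}$. Agent $i$ holds a continuous objective $f_i$ on a common compact set $X$. Unless stated otherwise, $X=[-1,1]^d$. For a probability vector $w$, we write $f_w=\sum_i w_if_i$. The Euclidean norm is $\|\cdot\|$, and the supremum norm is $\|\cdot\|_\infty$.

\begin{assumption}\label{ass:class}
The objectives of the honest agents belong to a class $\mathcal C$ that all agents know.
\end{assumption}

\begin{assumption}\label{ass:network}
The network is complete and synchronous, and a receiver knows the sender of each message. The known integers $N,F,K$ satisfy $F\ge1$, $N>3F$, and $F\le K\le N$.
\end{assumption}

Both assumptions are in force throughout, except that Section~\ref{sec:privacy} relaxes completeness. The symbols $c$, $C$, and $\asymp$ refer to positive constants that depend only on $d$ and on the parameters of the class.

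\subsection{Preliminaries}
\emph{H\"older Classes:} For $0<s\le1$, the class $\mathcal C^s$ consists of the functions with $|f(x)-f(y)|\le\|x-y\|^s$. For $1<s\le2$, it consists of the continuously differentiable functions with
\[
\|\nabla f(x)\|\le1,\qquad \|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^{s-1}.
\]
Multiplying a class by a constant multiplies all errors by that constant.

For a compact metric space $X$, let $\mathrm{Lip}(X)$ be the class of $1$-Lipschitz functions. Let $\rho(n)$ be the least radius for which $n$ closed balls cover $X$.

\emph{Chebyshev Classes:} Let $\nu$ be the product of $d$ copies of the measure $dx/(\pi\sqrt{1-x^2})$. The normalized tensor Chebyshev polynomials $t_\kappa$, $\kappa\in\mathbb N_0^d$, form an orthonormal basis of $L_2(\nu)$ and satisfy $\|t_\kappa\|_\infty\le2^{d/2}$. Denote the coefficients of $f$ by $\hat f_\kappa$. For a positive nonincreasing sequence $e=(e_m)_{m\ge0}$, let $\mathcal S(e)$ be the class of continuous $f$ with
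\[
\sum_{\|\kappa\|_\infty\ge m}\hat f_\kappa^2\le e_m^2\qquad\text{for all }m\ge0.
\]

Two further classes come from the degree estimates in \cite{prcpoa}. For $d=1$ and an integer $v\ge1$, the class $\mathcal W^v$ contains the $f$ for which $|f|\le1$, the functions $f,\dots,f^{(v-1)}$ are absolutely continuous, and $f^{(v)}$ has total variation at most $1$. For $R>1$, the class $\mathcal A^R$ contains the real functions on $X$ that extend analytically, with modulus at most $1$, to the product of $d$ open Bernstein ellipses of parameter $R$.

We use the classical bounds $|\hat f_\kappa|\le C(\kappa-v)^{-v-1}$ on $\mathcal W^v$ for $\kappa>v$, and $|\hat f_\kappa|\le CR^{-\|\kappa\|_1}$ on $\mathcal A^R$ \cite[Theorems 7.1 and 8.1]{trefethen}. The second is the univariate bound applied in each variable. Summing squares gives
\begin{equation}\label{eq:inclusions}
\mathcal W^v\subset\mathcal S\big(C(m+1)^{-v-1/2}\big),\quad
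\mathcal A^R\subset\mathcal S\big(CR^{-m}\big).
\end{equation}

\subsection{Model of Adversaries}
An unknown set $\mathcal F\subset\mathcal V$ with $|\mathcal F|\le F$ is \emph{faulty}, and the other agents are \emph{honest}. Faulty agents may collude and deviate arbitrarily. For the accuracy results, they may also know all objectives. We assume no similarity or redundancy among the honest objectives.

\subsection{Resilience Requirement}
The following definition adds an error term to Problem~3 of \cite{su2015}.

\begin{definition}\label{def:accuracy}
A probability vector $w$ is \emph{$K$-fair} if it vanishes on $\mathcal F$ and $w_i\ge1/(2N)$ for all but at most $K$ honest agents. An algorithm has \emph{error $\epsilon$} on $\mathcal C$ if, in every execution, all honest agents stop with the same point $x^\star$, and
\[
f_w(x^\star)-\min_{x\in X}f_w(x)\le\epsilon
\]
for some $K$-fair $w$. We write $\epsilon^*(\mathcal C)$ for the infimum of the errors of deterministic algorithms.
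\end{definition}

The agents need not know $w$. When $K=N$, every convex combination of honest objectives is allowed.

\section{Design of the Algorithm}\label{sec:design}
The agents construct local proxies, disseminate them, and apply a selection rule. We use the exchange rule for $\mathcal C^s$ and $\mathrm{Lip}(X)$, and the damping rule for $\mathcal S(e)$.

\subsection{Construction of Local Proxies}
Fix a precision $\delta>0$. For the exchange rule, choose a finite set $X_\delta\subset X$ such that each $y\in X$ has a point $y'\in X_\delta$ with $|f(y)-f(y')|\le\delta$ for all $f\in\mathcal C$. Agent $i$ subtracts from $f_i$ its value at a fixed point, which changes no optimality gap. Its proxy $g_i$ is the table of its values on $X_\delta$, rounded to multiples of $\delta$.

For the damping rule, $g_i$ is a truncated Chebyshev series of $f_i$ with coefficients rounded toward zero, so that $g_i\in\mathcal S(e)$. A common degree and precision are chosen to ensure $\|g_i-f_i\|_\infty\le\delta$. Appendix~\ref{app:smooth} shows that this is possible. In both cases, proxies are encoded by bit strings of one fixed length.

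\subsection{Resilient Information Dissemination}
Every proxy is sent by Byzantine broadcast. Under Assumption~\ref{ass:network}, this deterministic primitive gives all honest agents the same string, and it is the sender's string whenever the sender is honest \cite{psl1980}. A string that is malformed or fails the test of the chosen rule is replaced by the zero function. All honest agents then hold the same list $g_1,\dots,g_N$. They break all later ties in the same way.

\subsection{Optimization by the Exchange Rule}
The rule uses a notion of approximation that is much weaker than uniform approximation.

\begin{definition}\label{def:template}
Functions $\phi_1,\dots,\phi_n$ are \emph{$\Delta$-templates} for $g$ on a set $Y$ if, for every $x\in Y$, there is an index $a$ with
\[
g(x)-\phi_a(x)\ge\max_{y\in Y}\big(g(y)-\phi_a(y)\big)-\Delta .
\]
\end{definition}

Thus, at each point, a vertical translate of some template lies above $g$ and comes within $\Delta$ of it. The template may depend on the point. We will see that $O(\Delta^{-d/s})$ templates serve all of $\mathcal C^s$, although a uniform $\Delta$-net of that class needs exponentially many functions.

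Set
\begin{equation}\label{eq:n}
n=\big\lfloor\min\{K,N/2\}/F\big\rfloor\ge1,
\end{equation}
and fix $n$ functions that are $\Delta$-templates on $X$ for every member of $\mathcal C$. A proxy passes the test if they are $(\Delta+2\delta)$-templates for it on $X_\delta$. Honest proxies and the zero function pass.

$\bullet$ \emph{Step 1: Prices.} For every agent $i$ and template $a$, compute
\begin{equation}\label{eq:price}
c_{ia}=\max_{y\in X_\delta}\big(g_i(y)-\phi_a(y)\big).
\end{equation}

$\bullet$ \emph{Step 2: Joint Assignment and Minimization.} Minimize
\begin{equation}\label{eq:J}
\sum_{i\in S_0}g_i(x)+\sum_{a=1}^n\sum_{i\in S_a}c_{ia}
\end{equation}
over $x\in X_\delta$ and over partitions $(S_0,S_1,\dots,S_n)$ of $\mathcal V$ with $|S_1|=\dots=|S_n|=F$. Output the minimizing point $x^\star$.

The sets $S_1,\dots,S_n$ act as reserves. A faulty member of $S_0$ can trade places with an honest agent stored under a template that nearly touches the faulty proxy at $x^\star$. The template's value cancels in this trade, so \eqref{eq:J} barely increases.

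\subsection{Optimization by the Damping Rule}
Set $m=\lfloor(K/(96F))^{1/d}\rfloor$. For $j\ge0$, let $m_j=2^j(m+1)-1$ and $b_j=(2m_{j+1})^{d/2}$. We assume that
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{j\ge0}b_je_{m_j}<\infty .
\end{equation}
Let $g^{\rm low}$ be the vector of coefficients of $g$ with $\|\kappa\|_\infty<m$. Let $g^{(j)}$ be the vector of those with $m_j\le\|\kappa\|_\infty<m_{j+1}$. Define
\begin{equation}\label{eq:norm}
\|g\|_*^2=(2m)^d\|g^{\rm low}\|^2+\Lambda\sum_{j\ge0}\frac{b_j}{e_{m_j}}\|g^{(j)}\|^2 .
\end{equation}
A proxy passes the test if it lies in $\mathcal S(e)$. Let $p_i$ be the coefficient vector of $g_i$, scaled coordinatewise so that the Euclidean norm represents $\|\cdot\|_*$.

Start from $\omega_1=\dots=\omega_N=1$, and put
\begin{equation}\label{eq:leverage}
M=32F\Lambda^2I+\sum_{j}\omega_j^2p_jp_j^\top,\quad
\tau_i=\omega_i^2p_i^\top M^{-1}p_i .
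\end{equation}
While some $\tau_i$ exceeds $1/(4F)$, halve that $\omega_i$ and recompute \eqref{eq:leverage}. Then output a minimizer of $\sum_i\omega_ig_i$. This loop is a regularized version of the row reweighting of Cohen \emph{et al.} \cite{cohen2015}.

\begin{algorithm}[tb]
\small
\caption{Resilient global optimization at agent $i$}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $f_i$, $\mathcal C$, $N$, $F$, $K$, $\delta$.
\ENSURE $x^\star$.
\STATE Build the proxy $g_i$ with precision $\delta$.
\STATE Obtain $g_1,\dots,g_N$ by Byzantine broadcast.
\STATE Replace every proxy that fails the test by zero.
\IF{$\mathcal C$ is $\mathcal C^s$ or $\mathrm{Lip}(X)$}
\STATE Compute \eqref{eq:price}, minimize \eqref{eq:J}, and return $x^\star$.
\ELSE
\STATE Halve weights until \eqref{eq:leverage} gives $\max_j\tau_j\le1/(4F)$.
\STATE Return a minimizer $x^\star$ of $\sum_j\omega_jg_j$.
\ENDIF
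\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}
\subsection{Accuracy}
The first lemma shows that a single output is good for every possible faulty set.

\begin{lemma}\label{lem:exchange}
Suppose that $nF<N$ and that $\phi_1,\dots,\phi_n$ are $\Delta'$-templates on $X_\delta$ for each of $g_1,\dots,g_N$. Let $x^\star$ be obtained by minimizing \eqref{eq:J}. For every $\mathcal F\subset\mathcal V$ with $|\mathcal F|\le F$, there is a set $Q\subset\mathcal V\setminus\mathcal F$ of size $N-nF$ such that
\[
\sum_{i\in Q}g_i(x^\star)\le\min_{y\in X_\delta}\sum_{i\in Q}g_i(y)+F\Delta'.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:exchange}.\end{proof}

For the lower bounds, call nonnegative continuous functions $\psi_1,\dots,\psi_k$ \emph{wells of depth $h$} if $\max_X\psi_l\ge h$ for all $l$, and if every $x\in X$ has an index $j$ with
\begin{equation}\label{eq:wells}
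\sum_{l\ne j}\psi_l(x)\le h/2 .
\end{equation}

\begin{lemma}\label{lem:wells}
Let $k=2\lceil K/F\rceil+2$. If $\mathcal C$ contains $0$ and the negatives of $k$ wells of depth $h$, then $\epsilon^*(\mathcal C)\ge Fh/(8N)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:wells}.\end{proof}

The two lemmas meet in our main result.

\begin{theorem}\label{thm:holder}
For every $d\ge1$ and $0<s\le2$,
\[
\epsilon^*(\mathcal C^s)\asymp\frac FN\Big(\frac FK\Big)^{s/d},
\]
uniformly over $N>3F$ and $1\le F\le K\le N$. The exchange rule attains this order, with $w$ uniform on a set of at least $N-K$ honest agents.
\end{theorem}
\begin{proof}See Appendix~\ref{app:holder}.\end{proof}

At $K=F$, where convex scalar problems can be solved exactly, nonconvexity forces an error of order $F/N$. Allowing any fixed fraction of the honest agents to be disregarded lowers it to order $(F/N)^{1+s/d}$. Dropping fairness altogether gains only a further constant factor. The improvement over $F/N$ fades as $d$ grows, and the lower bound shows that this is unavoidable.

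For Lipschitz objectives, no Euclidean structure is needed.

\begin{theorem}\label{thm:metric}
For every compact metric space $X$, with $n$ as in \eqref{eq:n},
\[
\frac{F}{16N}\,\rho(9n)\le\epsilon^*(\mathrm{Lip}(X))\le\frac{4F}{N}\,\rho(n).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:metric}.\end{proof}

\begin{remark}
Lemma~\ref{lem:wells} places no limit on communication or computation. It also covers randomized algorithms that fail with probability less than $1/k$. Some such restriction is necessary. If $K=N$ and $\mathcal F$ is fixed in advance, following an agent chosen by a common coin gives zero error with probability at least $1-F/N$.
\end{remark}

\subsection{Limits of Agreeing on a Global Proxy}
The accuracy proofs of \cite{cpca,prcpoa} show that a shared proxy is uniformly close to the target objective. With Byzantine agents, that route cannot give Theorem~\ref{thm:holder}.

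\begin{theorem}\label{thm:separation}
Let $0<s\le2$ and $\sigma=s/d$. Suppose that a deterministic algorithm for $\mathcal C^s$ always makes the honest agents output a common function $g$ with $\|g-f_w\|_\infty\le\epsilon$ for some probability vector $w$ vanishing on $\mathcal F$. Then
\[
\epsilon\ge c\,(F/N)^{1+\sigma-\min\{\sigma,1\}/3}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:separation}.\end{proof}

Hence the agents can agree on a good decision with polynomially smaller error than they can agree on an objective that justifies it. In Lemma~\ref{lem:exchange}, the justifying objective varies with $\mathcal F$, and only its approximate minimizer is shared.

\subsection{Objectives of Higher Smoothness}
When smoothness is measured by the decay of Chebyshev coefficients, a global proxy is adequate.

\begin{lemma}\label{lem:damping}
Let $p_1,\dots,p_N$ lie within distance $\Lambda>0$ of a common $r$-dimensional subspace. The loop based on \eqref{eq:leverage} terminates, and at most $32rF$ weights differ from $1$. For every $\mathcal F$ with $|\mathcal F|\le F$, there is a vector $u$ that vanishes on $\mathcal F$, has entries in $[2/3,4/3]$ elsewhere, and satisfies
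\[
\Big\|\sum_i\omega_ip_i-\sum_iu_i\omega_ip_i\Big\|\le4F\Lambda .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:damping}.\end{proof}

\begin{theorem}\label{thm:smooth}
Assume \eqref{eq:Lambda}. Let $k=2\lceil K/F\rceil+2$, and let $\bar m$ be the least odd integer with $\bar m\ge10\sqrt d\,\lceil k^{1/d}\rceil$. Then
\[
\frac{F}{8N}\Big(\frac{\bar m}{12}\Big)^{d/2}e_{2\bar m}\le\epsilon^*(\mathcal S(e))\le\frac{51F}{N}\Lambda .
\]
\end{theorem}

\begin{corollary}\label{cor:smooth}
If $e_m=(m+1)^{-v-d/2}$ with $v>0$, then $\epsilon^*(\mathcal S(e))\asymp(F/N)(F/K)^{v/d}$. For integers $v\ge1$, we have $\epsilon^*(\mathcal W^v)\asymp(F/N)(F/K)^v$. Finally,
\[
c\frac FN\,\mathrm e^{-C(K/F)^{1/d}}\le\epsilon^*(\mathcal A^R)\le C\frac FN\,\mathrm e^{-c(K/F)^{1/d}}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:smooth} for both results.\end{proof}

Table~\ref{tab:rates} collects the univariate cases.

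\begin{table}[tb]
\centering
\caption{Optimal Error for Univariate Objectives}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
\textbf{Objectives} & \textbf{Order of $\epsilon^*$} & \textbf{Source}\\
\midrule
Convex, differentiable & $0$ & \cite{su2015}\\
Lipschitz, $\mathcal C^1$ & $F^2/(NK)$ & Thm.~\ref{thm:holder}\\
Lipschitz gradient, $\mathcal C^2$ & $F^3/(NK^2)$ & Thm.~\ref{thm:holder}\\
Bounded variation, $\mathcal W^v$ & $F^{v+1}/(NK^v)$ & Cor.~\ref{cor:smooth}\\
Analytic, $\mathcal A^R$ & $(F/N)\,\mathrm e^{-\Theta(K/F)}$ & Cor.~\ref{cor:smooth}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Privacy and Time-Varying Networks}\label{sec:privacy}
Both rules are fixed functions of finitely many bits, so known emulations apply to them. As in \cite{prcpoa}, a sequence of digraphs is \emph{$B$-strongly-connected} if the union of its edges over each window $\{lB,\dots,(l+1)B-1\}$ is strongly connected.

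\begin{corollary}\label{cor:network}
The upper bounds above remain attainable in each of the following settings.
\begin{enumerate}
\item The network is a synchronous sequence of digraphs that stays $B$-strongly-connected after the deletion of any set of at most $2F$ agents. The agents know $B$, and they can identify the in-neighbor that sends each message.
\item The network is complete with private links, agents have private randomness, and $\mathcal F$ is fixed in advance. Here the accuracy holds with certainty, and the view of $\mathcal F$ can be simulated exactly from its own inputs and $x^\star$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:network}.\end{proof}

The emulation in the first setting may use messages of length exponential in $N$, and we make no privacy claim for it.

\subsection{Complexity}
On a complete network, Byzantine broadcast takes $O(F)$ rounds and polynomially many bits \cite{garay1998}. For $\mathcal C^s$, the choice $\delta=F\Delta/N$ preserves the optimal order. Each agent then makes $|X_\delta|=O(1+\delta^{-d/\min\{s,1\}})$ function evaluations and needs no gradients.

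For fixed $x$, minimizing \eqref{eq:J} is an $N\times N$ assignment problem. The exchange rule therefore takes $O(N^3|X_\delta|)$ arithmetic operations, which is polynomial in $N$ for fixed $d$ and $s$.

The damping rule halves $\omega_i$ at most $1+\log_2\max\{1,\|p_i\|/\Lambda\}$ times. It ends with one polynomial minimization, which for $d=1$ is the semidefinite program used in \cite{prcpoa}.

\section{Related Work}\label{sec:related}
The closest formulation is that of Su and Vaidya \cite{su2015,su2021}, who introduced the weight requirement and also used Byzantine broadcast of whole objectives. Their results concern convex scalar functions. Other methods for convex problems confine the output to a region determined by the local minimizers \cite{sundaram2019,kuwaran2020}. Exact or approximate minimization of the honest average is possible under redundancy assumptions \cite{liu2021}. For nonconvex learning, robust gradient aggregation reaches approximate stationarity, with error floors governed by heterogeneity \cite{karimireddy2022,ruan2026}. We know of no earlier matching bounds on global suboptimality for nonconvex classes under the requirement of \cite{su2015}.

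Vector agreement inside the honest convex hull has a resilience that decreases with dimension \cite{mendes2015}. Efficient centerpoint algorithms \cite{dutta2026} and relaxations that allow some distance to the hull \cite{xiang2016} have been studied. Lemma~\ref{lem:damping} is a relaxation of this kind. Its reweighting step is adapted from \cite{cohen2015}, where reweighting a few rows of a matrix is shown to bound all leverage scores. Theorem~\ref{thm:separation} limits the uniform accuracy of every such method on H\"older classes. Its proof uses the familiar small overlaps between graphs of low-degree polynomials, as in \cite{devore2007}.

The exchange rule was suggested by inradius theorems of Kadets type \cite{kadets2005,akopyan2012}. These imply that some region on which a minimum of $n$ affine functions is affine has relative inradius at least $1/n$. We do not invoke those theorems. The prices \eqref{eq:price} are the $c$-transforms of optimal transport \cite{villani2009}, and indexing paraboloids by a gradient step is related to Minty's parametrization \cite{minty1962}. The new step is to combine these prices with a fixed-capacity assignment to obtain fault tolerance.

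\section{Conclusion}\label{sec:conclusion}
We determined, up to constants, the accuracy of deterministic Byzantine-resilient global optimization for H\"older smoothness at most two in every fixed dimension. The optimal error is the fraction of faults times the depth of a well that occupies a fraction $F/K$ of the domain. The same description holds for Chebyshev classes with polynomial decay.

Three questions remain. We have not determined the order for H\"older classes with $s>2$. The constants in the analytic exponent do not match. Finally, we have not minimized the communication needed to reach the optimal accuracy.

\appendix
\subsection{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}
Let $(x^\star,S_0,\dots,S_n)$ minimize \eqref{eq:J}, and put $D=S_0\cap\mathcal F$. For each $i\in D$, Definition~\ref{def:template} gives an index $a(i)$ with
\[
c_{i,a(i)}\le g_i(x^\star)-\phi_{a(i)}(x^\star)+\Delta' .
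\]
Each $S_a$ with $a\ge1$ has $F$ members, of which at most $F-|D|$ are faulty. It therefore has at least $|D|$ honest members. So we can choose distinct honest agents $j(i)\in S_{a(i)}$ for $i\in D$.

By \eqref{eq:price}, $c_{j(i),a(i)}\ge g_{j(i)}(x^\star)-\phi_{a(i)}(x^\star)$. Subtracting gives
\begin{equation}\label{eq:swap}
c_{i,a(i)}-c_{j(i),a(i)}\le g_i(x^\star)-g_{j(i)}(x^\star)+\Delta' .
\end{equation}

Interchange $i$ and $j(i)$ for every $i\in D$. The new partition is feasible. Its zeroth part is $Q=(S_0\setminus D)\cup\{j(i):i\in D\}$, which consists of $N-nF$ honest agents. For any $y\in X_\delta$, compare the optimum with this partition and the point $y$:
\[
\sum_{i\in S_0}g_i(x^\star)\le\sum_{i\in Q}g_i(y)+\sum_{i\in D}\big(c_{i,a(i)}-c_{j(i),a(i)}\big).
\]
Insert \eqref{eq:swap} and move the values at $x^\star$ to the left. The result is $\sum_{i\in Q}g_i(x^\star)\le\sum_{i\in Q}g_i(y)+|D|\Delta'$, and $|D|\le F$. \qed

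\subsection{Proof of Lemma~\ref{lem:wells}}\label{app:wells}
If $kF\le N$, form $k$ disjoint groups of $F$ agents. Give group $l$ the objective $-\psi_l$, and give the remaining agents the objective $0$. If $kF>N$, divide all agents into $k'=\lceil N/F\rceil\le k$ groups of size at most $F$, and use only $k'$ of the wells. Condition \eqref{eq:wells} passes to subfamilies.

Let every agent follow the protocol, and let $x^\star$ be the output. Choose $j$ as in \eqref{eq:wells} for $x^\star$. The same execution is possible when $\mathcal F$ is group $j$. Hence the guarantee must hold for a $K$-fair $w$ that vanishes on this group.

Let $W_l$ be the total weight of group $l$, and let $W=\max_lW_l$. Since $f_w=-\sum_{l\ne j}W_l\psi_l$ and the wells are nonnegative,
\[
f_w(x^\star)\ge-Wh/2,\qquad \min_Xf_w\le-Wh .
\]
The error is therefore at least $Wh/2$.

In the first case, at least $(k-1)F-K\ge kF/2$ honest members of the groups have weight at least $1/(2N)$. Thus $W\ge F/(4N)$. In the second case, $W\ge1/k'\ge F/(2N)$. This proves the lemma.

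If a randomized algorithm fails with probability less than $1/k$, a union bound gives an execution that is correct for every choice of $j$. The same argument applies to that execution. \qed

\subsection{Proof of Theorem~\ref{thm:holder}}\label{app:holder}
$\bullet$ \emph{Step 1: From Templates to Accuracy.}
Suppose that $n$ functions are $\Delta$-templates for the whole class. Apply Lemma~\ref{lem:exchange} with $\Delta'=\Delta+2\delta$, and let $w$ be uniform on $Q$. This vector is $K$-fair, because $nF\le K$ and its nonzero entries are at least $1/N$.

Rounding the values costs at most $2\delta$, and passing from $X_\delta$ to $X$ costs at most $\delta$. Since $nF\le N/2$ and $F<N/3$, the error is at most
\begin{equation}\label{eq:upper}
\frac{F(\Delta+2\delta)}{N-nF}+3\delta\le\frac{2F\Delta}{N}+5\delta .
\end{equation}

$\bullet$ \emph{Step 2: Construction of Templates.}
Put $\ell=\lfloor n^{1/d}\rfloor$, $h=1/\ell$, and $\lambda=h^{s-2}\ge1$. Divide $[-2,2]^d$ into $\ell^d$ equal cubes with centers $z_a$. Every point of $[-2,2]^d$ is within $2\sqrt d\,h$ of a center. Define
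\[
\phi_a(y)=2\lambda\|y-z_a\|^2,
\]
and repeat one of these functions if needed to obtain exactly $n$.

Fix $f\in\mathcal C^s$ and $x\in X$. Let $\gamma=0$ if $s\le1$, and $\gamma=\nabla f(x)$ otherwise. For $y\in X$ and $\xi=y-x$,
\begin{equation}\label{eq:descent}
f(y)-f(x)\le\gamma^\top\xi+\|\xi\|^s\le\gamma^\top\xi+\lambda\|\xi\|^2+h^s .
\end{equation}
The second inequality follows by treating $\|\xi\|\le h$ and $\|\xi\|>h$ separately.

The point $z=x-\gamma/(4\lambda)$ lies in $[-2,2]^d$. Let $z_a$ be a nearest center. Expanding the square gives
\[
\phi_a(y)-\phi_a(x)=\gamma^\top\xi+4\lambda(z-z_a)^\top\xi+2\lambda\|\xi\|^2 .
\]
Subtracting this from \eqref{eq:descent} cancels the gradient term:
\begin{align*}
(f-\phi_a)(y)&-(f-\phi_a)(x)\\
&\le h^s+4\lambda\|z-z_a\|\,\|\xi\|-\lambda\|\xi\|^2\\
&\le h^s+4\lambda\|z-z_a\|^2\le17d\,h^s .
\end{align*}
Thus we may take $\Delta=17d\,h^s$. Since $\ell\ge n^{1/d}/2$ and $n\ge K/(4F)$, we have $\Delta\le C(F/K)^{s/d}$. Now \eqref{eq:upper} with $\delta=F\Delta/N$ gives the upper bound.

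$\bullet$ \emph{Step 3: Construction of Bumps.}
Fix a smooth function $\varphi$ supported in the open unit ball, with $0\le\varphi\le1=\varphi(0)$. For any $k\ge1$, each of the two halves of $X$ obtained by fixing the sign of the first coordinate contains $k$ disjoint open balls of radius $r=1/(2\lceil k^{1/d}\rceil)$. Call their centers $z_l$, and consider
\[
f(x)=r^s\sum_l\beta_l\,\varphi\big((x-z_l)/r\big),\qquad|\beta_l|\le1 .
\]
The derivatives of $f$ of order $j=0,1,2$ are bounded by $Cr^{s-j}$. Write $t=\|x-y\|$. If $s\le1$, then
\[
|f(x)-f(y)|\le C\min\{r^s,r^{s-1}t\}\le Ct^s .
\]
If $s>1$, then $\|\nabla f\|\le C$ and
\[
\|\nabla f(x)-\nabla f(y)\|\le C\min\{r^{s-1},r^{s-2}t\}\le Ct^{s-1}.
\]
Consequently, there is $c_0>0$ with the following property. Any $k$ values of modulus at most $c_0k^{-s/d}$ can be prescribed at the centers, and the corresponding sum of bumps lies in $\frac12\mathcal C^s$.

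$\bullet$ \emph{Step 4: Lower Bound.}
The individual bumps have disjoint supports, so they form wells of depth $c_0k^{-s/d}$. Apply Lemma~\ref{lem:wells}, noting that $k=2\lceil K/F\rceil+2\le6K/F$. \qed

\subsection{Proof of Theorem~\ref{thm:metric}}\label{app:metric}
Cover $X$ by $n$ balls of radius $\rho(n)$ with centers $z_a$, and set $\phi_a=\dist(\cdot,z_a)$. Every $f\in\mathrm{Lip}(X)$ satisfies $\max_X(f-\phi_a)=f(z_a)$. If $x$ lies in the ball around $z_a$, then $f(x)-\phi_a(x)\ge f(z_a)-2\rho(n)$. So these functions are $2\rho(n)$-templates. Letting $\delta\to0$ in \eqref{eq:upper} gives the upper bound.

Now let $k=2\lceil K/F\rceil+2$ and $h=\rho(k-1)/2$. By \eqref{eq:n}, $K/F<2n+2$, and hence $k-1\le4n+5\le9n$. We may assume $h>0$. Repeatedly choosing a point farthest from those already chosen gives $k$ points $z_l$ at mutual distances at least $2h$.

The functions $\psi_l=\max\{0,h-\dist(\cdot,z_l)\}$ are $1$-Lipschitz, and at most one is positive at any point. They are wells of depth $h\ge\rho(9n)/2$, so Lemma~\ref{lem:wells} gives the lower bound. \qed

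\subsection{Proof of Theorem~\ref{thm:separation}}\label{app:separation}
Divide the agents into $k=\lceil N/F\rceil$ groups of size at most $F$. By Bertrand's postulate, there is a prime $q$ with $k^{1/3}\le q\le4k^{1/3}$. Assign to the groups distinct polynomials $P_1,\dots,P_k$ of degree at most two over $\mathbb F_q$. Let
\[
A_{ij}=|\{y\in\mathbb F_q:P_i(y)=P_j(y)\}|.
\]
Then $A_{ii}=q$, and $A_{ij}\le2$ for $i\ne j$.

Use Step~3 of Appendix~\ref{app:holder} twice. In one half of $X$, place $q^2$ bumps with centers $z_{y,y'}$, indexed by $\mathbb F_q^2$. In the other half, place $q^3$ bumps, and call $k$ of their centers $\zeta_1,\dots,\zeta_k$. Set
\[
h=\tfrac12c_0\min\{q^{-2\sigma},q^{1-3\sigma}\}.
\]
Give group $j$ the sum of bumps $f^j$ with the values
\[
f^j(z_{y,P_j(y)})=h,\qquad f^j(\zeta_i)=-hA_{ij}/q\quad(i\ne j),
\]
and with value zero at all other centers. We have $h\le c_0q^{-2\sigma}$ and $2h/q\le c_0q^{-3\sigma}$. Hence $f^j$ is a sum of two members of $\frac12\mathcal C^s$, and it lies in $\mathcal C^s$.

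Define linear functionals by
\[
\mu_i(f)=f(\zeta_i)+\frac1q\sum_{y\in\mathbb F_q}f(z_{y,P_i(y)}).
\]
They satisfy $|\mu_i(f)|\le2\|f\|_\infty$. Moreover, $\mu_i(f^i)=h$ and $\mu_i(f^j)=0$ for $j\ne i$.

Let $g$ be the output when everybody follows the protocol. Group $i$ could be the faulty set, so $g$ is within $\epsilon$ of a combination on which $\mu_i$ vanishes. Thus $\mu_i(g)\le2\epsilon$ for every $i$.

On the other hand, $\sum_i\mu_i$ equals $h$ on every convex combination of the $f^j$, and $g$ is within $\epsilon$ of one. Therefore
\[
h-2k\epsilon\le\sum_i\mu_i(g)\le2k\epsilon .
\]
It follows that $\epsilon\ge h/(4k)\ge c\,k^{-1-\sigma+\min\{\sigma,1\}/3}$. Finally, $k\le2N/F$. \qed

\subsection{Proof of Lemma~\ref{lem:damping}}\label{app:damping}
Write $\theta=1/(4F)$ and $\eta=32F\Lambda^2$, so that $\eta\theta=8\Lambda^2$.

$\bullet$ \emph{Step 1: Few Weights Change.}
Since $\tau_i\le\omega_i^2\|p_i\|^2/\eta$, the weight $\omega_i$ is halved only while $\omega_i\|p_i\|>\Lambda$. So the loop terminates.

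Halving $\omega_i$ decreases $M$ in the semidefinite order. It therefore decreases no other $\tau_j$, and it leaves $\tau_i>\theta/4$. At termination, $\tau_i>\theta/4$ for all $i$ in $S=\{i:\omega_i<1\}$.

Put $M_S=\sum_{i\in S}\omega_i^2p_ip_i^\top$ and $H=M_S(\eta I+M_S)^{-1}$. Then $\sum_{i\in S}\tau_i\le\tr H$. Also, $H\preceq I$ and $H\preceq M_S/\eta$. Use the first bound on the given subspace and the second on its orthogonal complement. This gives
\[
|S|\theta/4\le\tr H\le r+|S|\Lambda^2/\eta=r+|S|\theta/8 .
\]
Hence $|S|\le8r/\theta=32rF$.

$\bullet$ \emph{Step 2: Cancellation of the Faulty Terms.}
Let $V$ be the matrix with columns $\omega_ip_i$, and put $\Pi=V^\top M^{-1}V$. This matrix is positive semidefinite with diagonal at most $\theta$, so $|\Pi_{ij}|\le\theta$.

The submatrix $\Pi_{\mathcal F\mathcal F}$ has absolute row sums at most $1/4$. By the Neumann series, there is a vector $y$ supported on $\mathcal F$ with $\|y\|_\infty\le4/3$ and $((I-\Pi)y)_i=1$ for all $i\in\mathcal F$.

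Set $u=\mathbf1-(I-\Pi)y$. It vanishes on $\mathcal F$. For $i\notin\mathcal F$, we have $|u_i-1|=|(\Pi y)_i|\le\frac43F\theta=\frac13$.

Finally, $V(I-\Pi)=\eta M^{-1}V$. Since $M\succeq\eta I$, column $i$ of this matrix has squared norm at most $\eta\tau_i\le8\Lambda^2$. Hence
\[
\|V(\mathbf1-u)\|=\|V(I-\Pi)y\|\le\tfrac43\sqrt8\,F\Lambda\le4F\Lambda .
\]
This proves the lemma. \qed

\subsection{Proofs of Theorem~\ref{thm:smooth} and Corollary~\ref{cor:smooth}}\label{app:smooth}
$\bullet$ \emph{Step 1: Upper Bound.}
Block $j$ has at most $m_{j+1}^d$ coefficients, so its contribution to $g$ has supremum norm at most $b_j\|g^{(j)}\|$. By \eqref{eq:Lambda}, the block expansions converge uniformly on $X$ and over $\mathcal S(e)$. The proxies required in Section~\ref{sec:design} therefore exist. The Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:sup}
\|g\|_\infty\le(2m)^{d/2}\|g^{\rm low}\|+\sum_jb_j\|g^{(j)}\|\le\sqrt2\,\|g\|_* .
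\end{equation}

For $g\in\mathcal S(e)$, the second term of \eqref{eq:norm} is at most $\Lambda^2$. Hence Lemma~\ref{lem:damping} applies with $r=m^d$, and at most $32m^dF\le K/3$ weights change.

Take $u$ from that lemma. Put $Z=\sum_iu_i\omega_i$ and $w_i=u_i\omega_i/Z$. Then
\[
\tfrac29N\le\tfrac23(N-F-K/3)\le Z\le\tfrac43N .
\]
Every honest agent with $\omega_i=1$ has $w_i\ge1/(2N)$, so $w$ is $K$-fair.

By \eqref{eq:sup}, the functions $Z^{-1}\sum_i\omega_ig_i$ and $f_w$ differ uniformly by at most $4\sqrt2F\Lambda/Z+\delta$. A minimizer of the first thus has error at most $36\sqrt2F\Lambda/N+2\delta$ for the second. Let $\delta\to0$, and note that $36\sqrt2<51$.

$\bullet$ \emph{Step 2: Polynomial Wells.}
Let $\ell=\lceil k^{1/d}\rceil$, and let $T_{\bar m}$ be the Chebyshev polynomial of degree $\bar m$. Since $\bar m$ is odd,
\[
\chi(y)=\Big(\frac{2T_{\bar m}(y/2)}{\bar my}\Big)^2
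\]
is a polynomial of degree $2\bar m-2$. The identity $|T_{\bar m}(\sin t)|=|\sin(\bar mt)|$ shows that $\chi(0)=1$ and
\[
0\le\chi(y)\le\min\{1,4/(\bar my)^2\},\qquad|y|\le2 .
\]
Take $\ell$ points in $[-1/2,1/2]$ with spacing $1/\ell$. For $z$ in their $d$-fold product, put $\psi_z(x)=\prod_{l=1}^d\chi(x_l-z_l)$.

In one coordinate, the sum of $\chi(x_l-z_l)$ over all points except a nearest one is at most
\[
2\sum_{t\ge1}\frac{16\ell^2}{\bar m^2(2t-1)^2}=\frac{4\pi^2\ell^2}{\bar m^2}\le\frac{0.4}{d}.
\]
The sum of $\psi_z(x)$ over all $z$ except a nearest one is thus at most $(1+0.4/d)^d-1<1/2$. So the $\psi_z$ are $\ell^d\ge k$ wells of depth $1$.

Next we bound their norms. On $|x_l|\le3/4$, the Chebyshev density is at most $1$, and the integral of $\chi(x_l-z_l)^2$ is at most $16/(3\bar m)$. Elsewhere, $\chi^2\le\chi\le64/\bar m^2$. Since $\bar m\ge10$, we obtain $\|\psi_z\|_{L_2(\nu)}^2\le(12/\bar m)^d$.

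All coordinate degrees of $\psi_z$ are below $2\bar m$. Hence $-h\psi_z\in\mathcal S(e)$ for $h=(\bar m/12)^{d/2}e_{2\bar m}$. Lemma~\ref{lem:wells} completes the proof of the theorem.

$\bullet$ \emph{Step 3: The Three Classes.}
Both $m+1$ and $\bar m$ are of order $(K/F)^{1/d}$. For $e_m=(m+1)^{-v-d/2}$, a geometric series gives $\Lambda\le C(m+1)^{-v}$. The two bounds of the theorem then match.

For $\mathcal W^v$, the upper bound follows from \eqref{eq:inclusions}. For the lower bound, use $k$ disjointly supported bumps $c\,k^{-v}\varphi(k(x-z_l))$. The variation of their $v$-th derivatives does not depend on $k$, so they lie in $\mathcal W^v$ for small $c$. Lemma~\ref{lem:wells} applies.

For $\mathcal A^R$, the sequence in \eqref{eq:inclusions} gives $\Lambda\le CR^{-m/2}$, which yields the upper bound. Bernstein's growth inequality states that a polynomial of degree $t$ bounded by $1$ on $[-1,1]$ is bounded by $R^t$ on the ellipse. Applying it in each variable gives $-R^{-2d\bar m}\psi_z\in\mathcal A^R$. Lemma~\ref{lem:wells} gives the lower bound. \qed

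\subsection{Proof of Corollary~\ref{cor:network}}\label{app:network}
For the first setting, it suffices to emulate a reliable link from each agent $i$ to each agent $j$. We use Dolev's flooding method \cite{dolev1982} in the dynamic form studied in \cite{maurer2015}.

Agent $i$ initially stores $(v,\emptyset)$, where $v$ is its message. For $N-1$ windows, every agent forwards all its stored pairs at every step. On receiving $(v',P)$ from an in-neighbor $l$, it stores $(v',P\cup\{l\})$. Agent $j$ accepts $v'$ if, for every $Z\subset\mathcal V\setminus\{i,j\}$ with $|Z|\le F$, it holds a pair $(v',P)$ with $P\cap Z=\emptyset$. If no unique value qualifies, it uses a default.

Suppose that $i$ and $j$ are honest. By induction on time, every false pair stored by an honest agent has $P\cap\mathcal F\ne\emptyset$. The choice $Z=\mathcal F$ therefore excludes false values.

For any admissible $Z$, the graphs on $\mathcal V\setminus(Z\cup\mathcal F)$ are $B$-strongly-connected. In each window, the true value reaches at least one new agent along a route inside this set, until it has reached them all. So $j$ accepts $v$. Emulating all links in parallel reproduces one round of the complete network.

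For the second setting, we use the theorem of Ben-Or, Goldwasser, and Wigderson \cite{bgw1988}, proved in full in \cite{asharov2017}. It states that, on a synchronous complete network with private links and $N>3F$, every function of inputs from finite sets can be evaluated with perfect security and guaranteed output against $F$ statically chosen Byzantine parties.

Apply it to the map from the $N$ proxy strings to $x^\star$, including the tests. In the ideal execution, faulty agents only choose their own strings and receive $x^\star$. Our accuracy bounds hold for every such choice. Perfect security transfers these bounds to the real execution and supplies the simulator. \qed

\begin{thebibliography}{99}
\bibitem{cpca} Z.~He, J.~He, C.~Chen, and X.~Guan, ``Distributed nonconvex optimization: Gradient-free iterations and $\epsilon$-globally optimal solution,'' arXiv:2008.00252.
\bibitem{prcpoa} Z.~He, J.~He, C.~Chen, and X.~Guan, ``Private and robust distributed nonconvex optimization via polynomial approximation,'' arXiv:2101.06127.
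\bibitem{su2015} L.~Su and N.~Vaidya, ``Byzantine multi-agent optimization: Part I,'' arXiv:1506.04681, 2015.
\bibitem{su2021} L.~Su and N.~H. Vaidya, ``Byzantine-resilient multiagent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~5, 2021.
\bibitem{mendes2015} H.~Mendes, M.~Herlihy, N.~Vaidya, and V.~K. Garg, ``Multidimensional agreement in Byzantine systems,'' \emph{Distrib. Comput.}, vol.~28, 2015.
\bibitem{trefethen} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{psl1980} M.~Pease, R.~Shostak, and L.~Lamport, ``Reaching agreement in the presence of faults,'' \emph{J. ACM}, vol.~27, no.~2, 1980.
\bibitem{cohen2015} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford, ``Uniform sampling for matrix approximation,'' in \emph{Proc. ITCS}, 2015, arXiv:1408.5099.
\bibitem{garay1998} J.~A. Garay and Y.~Moses, ``Fully polynomial Byzantine agreement for $n>3t$ processors in $t+1$ rounds,'' \emph{SIAM J. Comput.}, vol.~27, no.~1, 1998.
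\bibitem{sundaram2019} S.~Sundaram and B.~Gharesifard, ``Distributed optimization under adversarial nodes,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~3, 2019.
\bibitem{kuwaran2020} K.~Kuwaranancharoen, L.~Xin, and S.~Sundaram, ``Byzantine-resilient distributed optimization of multi-dimensional functions,'' arXiv:2003.09038, 2020.
\bibitem{liu2021} S.~Liu, N.~Gupta, and N.~H. Vaidya, ``Approximate Byzantine fault-tolerance in distributed optimization,'' in \emph{Proc. PODC}, 2021.
\bibitem{karimireddy2022} S.~P. Karimireddy, L.~He, and M.~Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{Proc. ICLR}, 2022.
\bibitem{ruan2026} B.~Ruan, X.~Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' arXiv:2604.10179, 2026.
\bibitem{dutta2026} K.~Dutta and K.~Pisula, ``Near-optimal centerpoints in polynomial time in the ambient dimension,'' arXiv:2611.24780, 2026.
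\bibitem{xiang2016} Z.~Xiang and N.~H. Vaidya, ``Relaxed Byzantine vector consensus,'' arXiv:1601.08067, 2016.
\bibitem{devore2007} R.~A. DeVore, ``Deterministic constructions of compressed sensing matrices,'' \emph{J. Complexity}, vol.~23, 2007.
\bibitem{kadets2005} V.~Kadets, ``Coverings by convex bodies and inscribed balls,'' \emph{Proc. Amer. Math. Soc.}, vol.~133, no.~5, 2005.
\bibitem{akopyan2012} A.~Akopyan and R.~Karasev, ``Kadets type theorems for partitions of a convex body,'' arXiv:1106.5635, 2011.
\bibitem{villani2009} C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{minty1962} G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol.~29, 1962.
\bibitem{dolev1982} D.~Dolev, ``The Byzantine generals strike again,'' \emph{J. Algorithms}, vol.~3, no.~1, 1982.
\bibitem{maurer2015} A.~Maurer, S.~Tixeuil, and X.~D\'efago, ``Communicating reliably in multihop dynamic networks despite Byzantine failures,'' in \emph{Proc. SRDS}, 2015.
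\bibitem{bgw1988} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. STOC}, 1988.
\bibitem{asharov2017} G.~Asharov and Y.~Lindell, ``A full proof of the BGW protocol for perfectly secure multiparty computation,'' \emph{J. Cryptology}, vol.~30, no.~1, 2017.
\end{thebibliography}
\end{document}
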